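# Secure Joint Communication and Sensing with Only the Target's Echo: A Square Law for Weak Legitimate Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much secrecy a transmitter gains by sensing the eavesdropper. A memoryless model is studied in which (i) the only feedback is an echo from the eavesdropping target; (ii) the links to the target and to the legitimate receiver are independent given the input. For finite alphabets, assume that the legitimate link has bounded likelihood ratios and that the eavesdropper distinguishes any two input distributions that the legitimate receiver distinguishes. For a fixed target link, the largest secure rate is determined up to $o(C_0^2)$ as the capacity $C_0$ of the legitimate link tends to zero. It equals the unused capacity times a single-letter efficiency of order at most $C_0$, and it is achieved by post-selecting on the echo. For Gaussian channels with a noiseless echo, the secrecy capacity is at most that of a wiretap channel whose eavesdropper suffers both noises. This bound becomes tight in ratio, uniformly in the power, as the eavesdropper's advantage grows. A binary example shows that the single-letter inner bound known for generalized feedback can miss the secrecy capacity by an arbitrarily large factor.

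## I. Introduction

In joint communication and sensing (JCAS), one waveform carries a message to a receiver and illuminates a target. The target may listen, and it is often better placed than the receiver, in which case wiretap coding provides no secrecy. However, the target also returns an echo, from which the transmitter learns something about what its adversary has observed.

The trade-off between rate and sensing distortion for memoryless channels was characterized in [1]. Günlü, Bloch, Schaefer, and Yener [2], [3] made the target an eavesdropper and found the secrecy-distortion regions of physically- and reversely-physically-degraded channels when both outputs are fed back; see [4] for a survey. Following [5], their codes extract keys from the legitimate output. The eavesdropper's output is used only for estimation. For multi-antenna fading channels, delayed knowledge of the eavesdropper's state is known to provide secure degrees of freedom [6]. The closest general result is the inner bound of Bassi, Piantanida, and Shamai [7] for arbitrary feedback. Their converse applies to side information that is independent of the channel, so it does not cover an echo.

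We ask what the eavesdropper's half of the feedback in [2] is worth on its own. This is the situation of a radar that hears its target and receives nothing from its communication partner. The transmitter and the receiver then have no common observation from which to extract a key. The transmitter can nevertheless recognize the transmissions that happened to be useless to the eavesdropper, and it can spend channel capacity to point them out.

We develop an outer bound that charges for this description. For finite alphabets and weak legitimate links satisfying the two conditions in the abstract, we show that the bound is tight up to $o(C_0^2)$ at every fixed distortion above the minimum (Theorem 1). In this regime, the usual bound that gives the eavesdropper's observation to the receiver is generally of order $C_0$, and the inner bound of [7] loses a constant factor whenever the secrecy capacity is of order $C_0^2$. For Gaussian channels with a noiseless echo, we obtain closed-form bounds whose ratio tends to one for a strong eavesdropper or at high power (Theorem 2). The exact region of a general fixed channel remains open.

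The inner bounds apply one-way key agreement [8], [9]. The selection step is related to Maurer's advantage distillation [10], although here the transmitter selects, and it does so from the adversary's echo. Our efficiency is a channel analogue of the key per bit of communication of Liu, Cuff, and Verdú [11]. A quadratic law, up to constants, is known for the different problem of key agreement from a satellite signal with free public discussion [12]. The Gaussian converse uses a form of Talagrand's inequality given in [13].

## II. Problem Definition

We use the model of [2] with independent and identically distributed (i.i.d.) states and a channel of the form
$$P_{S_1}P_{Y_1|S_1X}\;P_{S_2}P_{Y_2Z|S_2X}. \tag{1}$$
The legitimate receiver observes $B=(Y_1,S_1)$, the eavesdropper (Eve) observes $E=(Y_2,S_2)$, and the transmitter observes the echo $Z$, which may be noisy. We call $W=P_{B|X}$ the *legitimate link* and $T=P_{ZE|X}$ the *target link*, with marginals $T_Z$ and $T_E$. Alphabets are finite except in Section IV. Logarithms are natural, $\mathbb D$ is relative entropy, and $\|\cdot\|$ is the $\ell_1$ norm.

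The message $M=(M_1,M_2)$ is uniform on $\mathcal M_1\times\mathcal M_2$. The inputs are $X_i=\mathsf{Enc}_i(M,\Omega,Z^{i-1})$, where $\Omega$ is private randomness. The receiver forms $\widehat M=\mathsf{Dec}(B^n)$, and the transmitter forms $\widehat S_2^n=\mathsf{Est}(X^n,Z^n)$. It does not estimate $S_1^n$, which is independent of its observations.

**Definition 1.** A tuple $(R_1,R_2,D)$ is *achievable* if for every $\delta>0$ some code satisfies
$$
\begin{aligned}
&\tfrac1n\log|\mathcal M_j|\ge R_j-\delta,\quad j=1,2 &&\text{(rates)}\\
&\Pr[\widehat M\ne M]\le\delta &&\text{(reliability)}\\
&I(M_2;E^n)\le\delta &&\text{(strong secrecy)}\\
&\tfrac1n\textstyle\sum_i\mathbb E\,d(S_{2,i},\widehat S_{2,i})\le D+\delta &&\text{(distortion)}
\end{aligned}
$$
where $d\ge0$ is bounded. The set of achievable tuples is denoted by $\mathcal R$. ◊

Let $c(x)=\min_{\hat s(\cdot)}\mathbb E[d(S_2,\hat s(Z))\mid X=x]$, with extreme values $c_{\min}$ and $c_{\max}$. The capacity-distortion function without secrecy [1] and the capacity of the legitimate link are
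$$C(D)=\max_{P_X:\,\mathbb Ec(X)\le D}I(X;B),\qquad C_0=\max_{P_X}I(X;B).$$
The function $C$ is concave, continuous, and nondecreasing on $[c_{\min},\infty)$. For $0\le R_1\le C(D)$, let $C_s(R_1,D)$ be the largest $R_2$ with $(R_1,R_2,D)\in\mathcal R$.

## III. Bounds for JCAS with Only the Target's Echo

We first state inner and outer bounds for all channels of the form (1); see Section VI for the proofs.

**Proposition 1** (Inner Bound). *Let $L\ge1$, $f\in(0,1)$, and $D\ge c_{\min}+fc_{\max}$. Let $X^L$ have any distribution and be sent without using the echo, and let $U-V-(X^L,Z^L)-(B^L,E^L)$ with finite $U,V$. Then $\mathcal R$ includes all nonnegative tuples with*
$$R_1\le(1-f)\,C(D-fc_{\max})-\tfrac fL I(V;X^L,Z^L), \tag{2}$$
$$R_2\le\tfrac fL\big(I(V;B^L|U)-I(V;E^L|U)\big). \tag{3}$$

**Proposition 2** (Outer Bound). *The region $\mathcal R$ is included in the closure of the union, over all $P_X$ and finite $(U,V)$ with $(U,V)-(X,Z)-(B,E)$, of the tuples satisfying $D\ge\mathbb Ec(X)$ and*
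$$R_2\le I(V;B|U)-I(V;E|U), \tag{4}$$
$$R_1+R_2\le I(X;B)-I(U,V;Z|X). \tag{5}$$

Dependence of $(U,V)$ on the echo can make (4) positive against a stronger eavesdropper, and (5) gives the price of this dependence. We next define the best ratio of gain to price.

**Definition 2.** A *tilt* is a distribution $Q_{VXZ}$, with $V$ finite and $(X,Z)$ supported in $\mathcal A=\{(x,z):T_Z(z|x)>0\}$. It is extended to $(B,E)$ by the kernel $W(b|x)P_{E|XZ}(e|x,z)$. Its *cost* is
$$\Delta(Q)=\mathbb D(Q_{Z|VX}\,\|\,T_Z\,|\,Q_{VX}).$$
A tilt is *blinding* if $V$ and $E$ are independent under it. The *echo efficiency* is
$$\Gamma(W)=\sup_{Q\text{ blinding},\ \Delta(Q)>0}\frac{I_Q(V;B)}{\Delta(Q)}, \tag{6}$$
with $\Gamma(W)=0$ if there is no such tilt. ◊

**Definition 3.** For a given target link and $\Lambda\ge1$, the class $\mathcal W_\Lambda$ consists of all legitimate links with $C_0>0$ such that
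$$W(b|x)\le\Lambda W(b|x')\quad\text{for all } b,x,x', \tag{7}$$
$$pT_E=p'T_E\ \Longrightarrow\ pW=p'W\quad\text{for all input distributions }p,p'. \tag{8}$$
The output alphabet may be any finite set. ◊

Condition (8) holds if the rows of $T_E$ are linearly independent, or if Eve's link is less noisy than $W$. When it fails, signaling with $p$ and $p'$ is secret without any echo. Remark 2 shows that (7) cannot be dropped from the following theorem.

**Theorem 1** (Weak Legitimate Links). *Fix the target link, the distortion metric, $\Lambda$, and $D>c_{\min}$. As $C_0\to0$, we have $\Gamma(W)=O(C_0)$ and*
$$C_s(R_1,D)=\Gamma(W)\,\big(C(D)-R_1\big)+o(C_0^2), \tag{9}$$
*uniformly over $W\in\mathcal W_\Lambda$ and $R_1\in[0,C(D)]$. Furthermore, for $W\in\mathcal W_\Lambda$:*

1. *If $\Gamma(W)=0$ and $C_0$ is below a threshold depending only on $(T,\Lambda)$, then $C_s(R_1,D)=0$.*
2. *If $Z=E$ and some output $e$ is possible under every input, then $\Gamma(W)\ge C_0/\max_x\log(1/T_E(e|x))$.*

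Without an echo, $\Gamma(W)=0$, so all the secrecy in (9) comes from sensing. In the second case above, $C_s(0,D)$ is exactly of order $C_0^2$. To leading order, each secure nat then displaces $1/\Gamma(W)$ nats of $M_1$, whereas it displaces one nat in the sum-rate constraint of [2].

*Proof of Theorem 1:* Write $\Gamma=\Gamma(W)$. Constants denoted by $K$ depend only on the fixed data, and those denoted by $K_\lambda$ may also depend on a parameter $\lambda$. Fix a small $\tau>0$.

**Preliminary bounds.** For an input distribution $p$ and a vector $u$ on $\mathcal X$ with zero sum, define
$$F_p(u)=\sum_b\frac{(uW)(b)^2}{(pW)(b)},\qquad |u|=\|uT_E\|,$$
omitting outputs that never occur. For a tilt $Q$, put $p_v=Q_{X|V=v}$, $\bar p=Q_X$, and $u_v=p_v-\bar p$. Taylor's formula gives
$$I_Q(V;B)=\mathbb E\int_0^1(1-t)\,F_{\bar p+tu_V}(u_V)\,dt. \tag{10}$$
By (7), $\max_xW(b|x)\le\Lambda(pW)(b)$, so
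$$F_p(u)\le\min\{\Lambda,\ 1+\Lambda\|p-p'\|\}\,F_{p'}(u). \tag{11}$$
We also have
$$F_p(u)\le2\Lambda C_0\|u\|^2,\qquad F_p(u)\le KC_0|u|^2. \tag{12}$$
For the first bound, take $V=X$ uniform on $\{x,x'\}$. Then (10) and (11) give $C_0\ge F_p(u)/(2\Lambda)$ for $u=(\mathbf 1_x-\mathbf 1_{x'})/2$. These vectors are the extreme points of the zero-sum unit ball, and $F_p$ is convex. For the second bound, (8) shows that $uW$ depends only on $uT_E$. We may therefore replace $u$ by the image of $uT_E$ under a fixed linear right inverse.

By (10), (12), and Pinsker's inequality, every Markov chain $J-X-B$ satisfies
$$I(J;B)\le\eta\,I(J;X),\qquad \eta=2\Lambda C_0. \tag{13}$$
If $Q$ is blinding, data processing gives $\mathbb E\,\mathbb D(Q_E\|p_VT_E)\le\Delta(Q)$. Hence $\mathbb E\|p_VT_E-Q_E\|^2\le2\Delta(Q)$, and centering gives
$$\mathbb E|u_V|^2\le8\Delta(Q). \tag{14}$$
Together with (10) and (12), this proves $\Gamma\le KC_0$. It also shows that $I_Q(V;B)\le\Gamma\Delta(Q)$ for all blinding tilts, including those of zero cost.

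**Converse.** We claim that, for sufficiently small $C_0$, every tilt satisfies
$$I_Q(V;B)-I_Q(V;E)\le(1+\tau)\,\Gamma\,\Delta(Q). \tag{15}$$
To prove this, we modify $Q$ into a blinding tilt $Q'$.

For a vector $a$ on $\mathcal A$, let $a^X$ be its marginal and $a^E$ its image under $P_{E|XZ}$. Restrict the map $a\mapsto a^E$ to zero-sum vectors, and fix a linear right inverse $\Phi$ on its range. Let $p^*$ be uniform on $\mathcal X$ and $a^*=p^*\times T_Z$, which is positive on $\mathcal A$. For $\lambda\in(0,1)$, put
$$a_v=Q_{XZ|V=v},\qquad \bar a=Q_{XZ},\qquad h_v=a_v^E-\bar a^E,\qquad s_v=a^*-\tfrac{1-\lambda}{\lambda}\Phi(h_v).$$
There is $\rho>0$, depending only on $(T,\lambda)$, such that $s_v$ is a distribution whenever $\|h_v\|\le\rho$. Define $Q'$ by $Q'_V=Q_V$ and
$$a'_v=\begin{cases}(1-\lambda)a_v+\lambda s_v,&\|h_v\|\le\rho,\\ (1-\lambda)\bar a+\lambda a^*,&\|h_v\|>\rho.\end{cases}$$
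In both cases, Eve's distribution is $(1-\lambda)\bar a^E+\lambda (a^*)^E$. Thus, $Q'$ is blinding.

The function $\varphi(a)=\mathbb D(a\|a^X\times T_Z)$ is convex and bounded, and it satisfies $\varphi(a)\le\mathbb D(a\|a^*)\le K\|a-a^*\|^2$. Using convexity in the first case and boundedness in the second, we obtain $\varphi(a_v')\le\varphi(a_v)+K_\lambda\|h_v\|^2$. Since $\Delta(Q)=\mathbb E\varphi(a_V)$ and $\mathbb E\|h_V\|^2\le2I_Q(V;E)$,
$$\Delta(Q')\le\Delta(Q)+K_\lambda I_Q(V;E). \tag{16}$$

In both cases we also have $p'_v=(1-\lambda)p_v+\lambda p^*+w_v$ with $\|w_v\|\le K_\lambda\|h_v\|$. Put $\bar w=\mathbb Ew_V$ and $\omega_v=\|w_v\|+\|\bar w\|$. Then
$$u_v'=(1-\lambda)u_v+w_v-\bar w,\qquad \mathbb E\omega_V^2\le K_\lambda I_Q(V;E).$$
The points $m=\bar p+tu_v$ and $m'=\bar p'+tu_v'$ satisfy $\|m-m'\|\le2\lambda+\omega_v$. By convexity of the quadratic form,
$$(1-\lambda)^2F_{m'}(u_v)\le\frac{F_{m'}(u_v')}{1-\lambda}+\frac{F_{m'}(w_v-\bar w)}{\lambda}.$$
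If $\omega_v\le\lambda$, then (11) and (12) give
$$F_m(u_v)\le\frac{1+3\Lambda\lambda}{(1-\lambda)^3}F_{m'}(u_v')+K_\lambda C_0\,\omega_v^2. \tag{17}$$
If $\omega_v>\lambda$, then (17) holds because $F_m(u_v)\le8\Lambda C_0$. Choose $\lambda$ so that the fraction in (17) is at most $1+\tau$. We obtain
$$
\begin{aligned}
I_Q(V;B)&\overset{(a)}{\le}(1+\tau)I_{Q'}(V;B)+K_\lambda C_0I_Q(V;E)\\
&\overset{(b)}{\le}(1+\tau)\Gamma\Delta(Q)+K_\lambda C_0I_Q(V;E),
\end{aligned}
$$
where $(a)$ follows by (10) and (17), and $(b)$ follows by (16) because $Q'$ is blinding and $\Gamma\le KC_0$. This proves (15) once $K_\lambda C_0\le1$.

In Proposition 2, the conditional distribution given each value of $U$ is a tilt, and the average cost of these tilts is $I(U,V;Z|X)$. Thus, (4), (5), and (15) give $R_2\le(1+\tau)\Gamma(C(D)-R_1-R_2)$. This proves the upper bound in (9) and the first additional statement.

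**Reduction to finitely many tilts.** If no blinding tilt has positive cost, there is nothing left to prove in (9), so assume that one exists. By (11) and (12), the functions $(p,u)\mapsto F_p(u)/C_0$ are uniformly bounded and equicontinuous over $W\in\mathcal W_\Lambda$. Here $|u|\le1$, and vectors with equal $uT_E$ are identified, so the domain is compact.

By the Arzelà–Ascoli theorem, there are finitely many $W_j\in\mathcal W_\Lambda$ such that the function of each $W$ is within $\tau|u|^2$ of that of some $W_j$. For such a pair, (10) and (14) show that $I_Q(V;B)/(C_0\Delta(Q))$ differs by at most $4\tau$ between the two links, for every blinding $Q$ of positive cost. Note that blinding and cost do not depend on $W$.

For each $W_j$, choose a tilt that is within $\tau$ of the supremum of this ratio. We obtain a finite list of blinding tilts that contains, for every $W\in\mathcal W_\Lambda$, a tilt with
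$$I_Q(V;B)/\Delta(Q)\ge\Gamma-9\tau C_0. \tag{18}$$
Fix $L$ such that $H_Q(V)+1\le\tau L\Delta(Q)$ for all tilts in the list.

**Achievability by post-selection.** Take $Q$ as in (18), and put $\mu=\max Q(z|v,x)/T_Z(z|x)>1$ and $\pi=\mu^{-L}$. In each frame, the transmitter draws $V_0\sim Q_V$ and sends $L$ inputs that are i.i.d. according to $p_{V_0}$. It then accepts the frame with probability
$$\pi\prod_{l=1}^L\frac{Q(Z_l|V_0,X_l)}{T_Z(Z_l|X_l)}\le1.$$
Let $U$ indicate acceptance. Let $V=V_0$ if $U=1$, and let $V$ be an erasure symbol otherwise. Then $\Pr[U=1]=\pi$, and given $U=1$ the variable $A=(V_0,X^L,Z^L)$ has distribution $Q_V\prod_lQ_{XZ|V}$. Since $Q$ is blinding, $I(V;E^L|U)=0$.

Given $U=1$, the outputs $B_l$ are conditionally i.i.d. given $V$. Hence
$$
\begin{aligned}
I(V;B^L|U)&=\pi\sum_{l=1}^L\big(I_Q(V;B)-I(B^{l-1};B_l|U=1)\big)\\
&\overset{(a)}{\ge}\pi L\big(I_Q(V;B)-2\Lambda LC_0^2\big),
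\end{aligned}\tag{19}
$$
where $(a)$ follows by (13) and $I(B^{l-1};X_l|U=1)\le LC_0$. Furthermore,
$$
\begin{aligned}
I(V;X^L,Z^L)&\le I(U;A)+H(V|U)\\
&=\pi L\Delta(Q)+(1-\pi)\,\mathbb D(P_{A|U=0}\|P_A)+\pi H_Q(V)\\
&\overset{(b)}{\le}\pi\big(L\Delta(Q)+1+H_Q(V)\big)\le(1+\tau)\pi L\Delta(Q),
\end{aligned}\tag{20}
$$
where $(b)$ follows because $P_{A|U=0}\le P_A/(1-\pi)$.

Put $r=(1-\tau)C(D-\tau c_{\max})-R_1$. Concavity of $C$ and $D>c_{\min}$ give $r\ge C(D)-R_1-K\tau C_0$. If $r>0$, choose
$$f=\frac{r}{(1+\tau)\pi\Delta(Q)}.$$
Since $r\le C_0$ and the list is finite, we have $f\le\tau$ and $2\Lambda LC_0\le\tau\Delta(Q)$ for sufficiently small $C_0$. Then (2) holds by (20). By (3), (18), and (19),
$$C_s(R_1,D)\ge\frac{r\,(\Gamma-10\tau C_0)}{1+\tau}\ge\Gamma\big(C(D)-R_1\big)-K\tau C_0^2.$$
If $r\le0$, the last expression is nonpositive, so the same bound holds. Since $\tau$ is arbitrary, (9) follows.

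Finally, the second additional statement follows from the tilt in which $V=X$ achieves $C_0$ and $Z=e$ with probability one. ∎

**Remark 1.** The single-letter inner bound of [7] does not attain (9). Remove the distortion constraint and let $\Gamma>0$. After renaming the variables, every rate $R$ in [7, Theorem 1] satisfies
$$R\le\big[I(J;B|J_0)-I(J;E|J_0)\big]^++I(V;B|J,U)-I(V;E|J,U)$$
and $I(V;X,Z|J,B)\le C_0$. Here $[a]^+=\max\{a,0\}$, and the joint distribution is $P_{J_0J}P_{X|J}\,W\,T\,P_{V|JXZ}P_{U|V}$.

For small $C_0$, (15) shows that the bracket is zero and that $R\le(1+\tau)\Gamma I(V;Z|J,X)$. By (13), we also have $R\le\eta I(V;X|J)$ and
$$C_0\ge I(V;X,Z|J,B)\ge(1-\eta)I(V;X|J)+I(V;Z|J,X).$$
Combining these bounds gives
$$R\le(1+o(1))\,\frac{\Gamma C_0}{1+\Gamma/\eta}. \tag{21}$$
Thus, a constant factor is lost whenever $\Gamma$ is of order $C_0$. The loss is the cost of describing the input, which our frames spread over $L$ channel uses.

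## IV. Bounds for Gaussian Channels with Single Secure Message

We next consider $M=M_2$ and the channel
$$Y_1=X+N_1,\qquad Z=Y_2=X+N_2,$$
with independent $N_j\sim\mathcal N(0,\sigma_j^2)$ and $\frac1n\sum_i\mathbb EX_i^2\le P$. There is no state to estimate. Denote the strong secrecy capacity by $C_{\mathrm G}$, and define
$$\chi=\frac{\sigma_2^2}{\sigma_1^2+\sigma_2^2}\cdot\frac{P}{P+\sigma_1^2},\qquad w=\sqrt{1+\frac P{\sigma_1^2}+\frac P{\sigma_2^2}},$$
$$\overline R=-\tfrac12\log(1-\chi)=\tfrac12\log\Big(1+\frac P{\sigma_1^2}\Big)-\tfrac12\log\Big(1+\frac P{\sigma_1^2+\sigma_2^2}\Big).$$
The quantity $\overline R$ is the secrecy capacity, without feedback, against an eavesdropper who observes $X+N_1+N_2$.

**Theorem 2** (Gaussian Channels). *For all $P,\sigma_1,\sigma_2>0$,*
$$-\tfrac12\log\Big(1-\frac{w-1}{w+1}\,\chi\Big)\le C_{\mathrm G}\le\overline R. \tag{22}$$
*If $\sigma_2\le\sigma_1$ and $\gamma=(\sigma_2/\sigma_1)^{2/3}$, then also*
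$$C_{\mathrm G}\ge\overline R/(1+2\gamma)^2. \tag{23}$$
*In particular, as $\sigma_2/\sigma_1\to0$, uniformly in $P$,*
$$C_{\mathrm G}=(1+o(1))\,\frac{\sigma_2^2}{2\sigma_1^2}\cdot\frac{P}{P+\sigma_1^2}.$$

For comparison, the secrecy capacity without the echo is zero when $\sigma_2\le\sigma_1$. The bound $\max I(X;Y_1|Y_2)$ exceeds $\overline R$ by a factor that tends to $1+\sigma_1^2/\sigma_2^2$ as $P\to0$.

*Proof of Theorem 2:*

**Converse.** The proof of Proposition 2 uses only chain rules for finite mutual informations, so it applies here with real-valued $U$. For every $0<R<C_{\mathrm G}$, it provides $\Theta=(U,V,X)$ with $\mathbb EX^2\le P$ such that $N_2$ is independent of $X$, $N_1$ is independent of $(\Theta,N_2)$, and
$$R\le I(V;Y_1|U)-I(V;Y_2|U),\qquad R+r\le\tfrac12\log(1+P/\sigma_1^2). \tag{24}$$
Here $r=I(U,V;Z|X)=I(\Theta;N_2)$.

Since $r$ is finite, $N_2$ has a conditional density given $\Theta$. Let $G$ be the image of $N_2$ under the increasing map that takes this conditional law to $\mathcal N(0,1)$. Then $G$ is independent of $\Theta$, and this coupling is optimal for quadratic cost. The conditional sharpened Talagrand inequality [13, Theorem 2.3] states that the optimal coupling satisfies
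$$\mathbb E[GN_2]\ge\frac{e^{h(N_2|\Theta)}}{\sqrt{2\pi e}}=\sigma_2e^{-r}. \tag{25}$$

For $0\le\rho<\sigma_1$, let $\widetilde Y_1=X+\rho G+G'$, where $G'\sim\mathcal N(0,\sigma_1^2-\rho^2)$ is independent of everything else. The pairs $(\Theta,\widetilde Y_1)$ and $(\Theta,Y_1)$ have the same distribution. For every $a\ge0$, we therefore have
$$
\begin{aligned}
R&\le I(V;\widetilde Y_1|U,Y_2)\overset{(a)}{\le}h(\widetilde Y_1-aY_2)-h(G')\\
&\overset{(b)}{\le}\frac12\log\frac{(1-a)^2P+\sigma_1^2+a^2\sigma_2^2-2a\rho\sigma_2e^{-r}}{\sigma_1^2-\rho^2},
\end{aligned}
$$
where $(a)$ follows because $h(\widetilde Y_1|U,V,Y_2)\ge h(\widetilde Y_1|\Theta,N_2)=h(G')$, and $(b)$ follows by the maximum entropy bound and (25).

Put $t=e^{2R}$ and $\rho=a\sigma_2e^{-r}/t$. If $\rho<\sigma_1$, substitution gives
$$(t-1)\sigma_1^2\le(1-a)^2P+a^2\sigma_2^2\big(1-e^{-2r}/t\big). \tag{26}$$
If $\rho\ge\sigma_1$, then (26) still holds, since its last term is at least $t^2\sigma_1^2(1-1/t)$. By (24), $1-e^{-2r}/t\le P/(P+\sigma_1^2)$. Inserting this in (26) and minimizing over $a$ gives
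$$(t-1)\sigma_1^2\le\frac{P\sigma_2^2}{P+\sigma_1^2+\sigma_2^2},$$
which is $R\le\overline R$.

**Achievability.** We use the following result of [9]; see also [11, Eq. (35)]. Let $(A,B',E')$ be an i.i.d. source of scalar jointly Gaussian variables with $1+\beta=\operatorname{Var}(A|E')/\operatorname{Var}(A|B')\ge1$. One-way public communication at rate $r_0$ then yields a key of rate $\frac12\log(1+\beta-\beta e^{-2r_0})$, secret in the sense of (28) below.

In each block, send the sum of a channel codeword of power $P-p$ and an independent i.i.d. probe $X'\sim\mathcal N(0,p)$. The receiver decodes the codeword at any rate below
$$C'=\tfrac12\log\frac{P+\sigma_1^2}{p+\sigma_1^2}$$
and subtracts it. We reveal the codeword's content to Eve. The remaining observations are $B'=X'+N_1$ and $E'=X'+N_2$, and the transmitter knows $(X',E')$.

Write $\mathbb E[X'|B',E']=b_1B'+b_2E'$, and let $A=X'-b_2E'$. Then $A$ equals $b_1B'$ plus an error independent of $(B',E')$, so
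$$1+\beta=\frac{\operatorname{Var}(X'|E')}{\operatorname{Var}(X'|B',E')}=\frac{p^{-1}+\sigma_1^{-2}+\sigma_2^{-2}}{p^{-1}+\sigma_2^{-2}}.$$
The codeword of the next block carries the public message, together with a secure message of rate $R$ that is padded with the key. Sources and messages are independent across blocks. For any fixed number of blocks, the total leakage is therefore at most a finite sum of vanishing terms of the form (28). The rate loss in the first block vanishes as the number of blocks grows.

Setting $r_0=C'-R$ and equating $R$ with the key rate gives
$$e^{-2R}=1-\frac{\beta}{1+\beta}\cdot\frac{P-p}{P+\sigma_1^2}.$$
The choice $p=P/(1+w)$ yields the lower bound in (22).

**Ratio of the bounds.** Let $\gamma\le1$, and let $P_0$ be the power at which $w=1+1/\gamma$. At this power,
$$\frac{w-1}{w+1}=\frac1{1+2\gamma},\qquad\frac{P_0}{\sigma_1^2}=\frac{\gamma(1+2\gamma)}{1+\gamma^3}\le2\gamma.$$
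For $P\ge P_0$, we have
$$C_{\mathrm G}\ge\frac{\chi}{2(1+2\gamma)},\qquad\overline R\le\frac{\chi}{2(1-\chi)}\le\frac{(1+\gamma^3)\chi}2.$$
For $P<P_0$, transmit at power $P_0$ for a fraction $P/P_0$ of the time. This gives
$$C_{\mathrm G}\ge\frac{P\sigma_2^2}{2(1+2\gamma)(\sigma_1^2+\sigma_2^2)(P_0+\sigma_1^2)},\qquad\overline R\le\frac{P\sigma_2^2}{2\sigma_1^2(\sigma_1^2+\sigma_2^2)}.$$
In both cases, (23) follows. ∎

## V. Binary JCAS Channel Example

We next evaluate Theorem 1 for $X\in\{0,1\}$ and
$$Y_1=S_1\cdot(X\oplus N_1),\qquad Y_2=X\oplus N_2,\qquad Z=(Y_2,\ S_2\cdot X).$$
The variables $S_1\sim\mathrm{Bern}(q)$, $S_2\sim\mathrm{Bern}(\alpha)$, and $N_j\sim\mathrm{Bern}((1-\theta_j)/2)$ are independent, with $q\in(0,1]$, $\alpha\in(0,\frac12]$, and $\theta_j\in(0,1)$. The state $S_2$ indicates whether the target reflects, and it is estimated under Hamming distortion. Define
$$g(a)=\log2-H_b\Big(\frac{1+a}2\Big)=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)},$$
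where $H_b$ is the binary entropy function.

**Lemma 1.** *Fix $q,\alpha,\theta_2$, and $D>0$, and put $p=\max\{\frac12,1-D/\alpha\}$. As $\theta_1\to0$,*
$$C_s(0,D)=(1+o(1))\,\frac{2p(1-p)\,q^2\theta_1^4}{\theta_2\operatorname{artanh}\theta_2}.$$

*Proof of Lemma 1:* Condition (8) holds because $\theta_2>0$, and (7) holds with $\Lambda=(1+\theta_1)/(1-\theta_1)$, which stays bounded. Since $c(0)=\alpha$ and $c(1)=0$, we have
$$C(D)=q\big(g(\theta_1)-g((1-2p)\theta_1)\big)=(1+o(1))\,2p(1-p)q\theta_1^2.$$
Similarly, $C_0=qg(\theta_1)$. By Theorem 1, it suffices to prove
$$\frac{q\,\theta_1\operatorname{artanh}\theta_1}{\theta_2\operatorname{artanh}\theta_2}\le\Gamma\le\frac{q\,\theta_1^2}{(1-\theta_1^2)\,\theta_2\operatorname{artanh}\theta_2}. \tag{27}$$

For the lower bound, let $V=X\sim\mathrm{Bern}(\epsilon)$. Give $Y_2$ the distribution of $N_2$ under both inputs, and leave the reflection unchanged. This tilt is blinding and has cost $2\epsilon\theta_2\operatorname{artanh}\theta_2$. Moreover, $I_Q(V;B)/\epsilon\to2q\theta_1\operatorname{artanh}\theta_1$ as $\epsilon\to0$.

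For the upper bound, note that $g(a)$ is a convex function of $a^2$. The relative entropy between $\pm1$-valued variables with means $a$ and $b=\pm\theta_2$ therefore satisfies the refined Pinsker inequality [14]
$$g(a)-g(b)-g'(b)(a-b)\ge\frac{\operatorname{artanh}\theta_2}{2\theta_2}(a-b)^2.$$
For a blinding tilt, put $m_v=\mathbb E_Q[(-1)^X|V=v]$. The mean $\nu=\mathbb E_Q[(-1)^{Y_2}|V=v]$ does not depend on $v$. Discarding the reflection and applying Jensen's inequality over $X$ gives
$$\Delta(Q)\ge\frac{\operatorname{artanh}\theta_2}{2\theta_2}\,\mathbb E(\nu-\theta_2m_V)^2\ge\frac{\theta_2\operatorname{artanh}\theta_2}{2}\operatorname{Var}(m_V).$$
Since $g''(a)=1/(1-a^2)$, we also have
$$I_Q(V;B)=q\big(\mathbb Eg(\theta_1m_V)-g(\theta_1\mathbb Em_V)\big)\le\frac{q\theta_1^2}{2(1-\theta_1^2)}\operatorname{Var}(m_V).$$
This proves (27). ∎

In this example, $\eta=(1+o(1))q\theta_1^2$. By (21), for $D\ge\alpha/2$ the secrecy capacity exceeds the inner bound of [7] by an asymptotic factor of at least $1+1/(\theta_2\operatorname{artanh}\theta_2)$. This factor is greater than $2.1$ when Eve's crossover probability is $0.1$, and it is unbounded as $\theta_2\to0$.

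**Remark 2.** Theorem 1 fails without (7). Consider the noiseless example $Y_j=S_j\cdot X$ of [2], with independent states as above, $Z=Y_2$, and no distortion constraint. The three possible pairs $(x,z)$ induce linearly independent distributions of $E$, so $\Gamma=0$, while $C_0=q\log2$.

Let $X\sim\mathrm{Bern}(p)$. Set $V=1$ if $(X,Z)=(1,0)$, and let $V$ be a fair coin otherwise. Since $a^2/2\le g(a)\le a^2$,
$$I(V;B)\ge\frac{qp(1-\alpha)^2}2-p^2,\qquad I(V;E)\le p^2,\qquad I(V;X,Z)\le p\log2.$$
Proposition 1 with $L=1$, $f=\frac12$, constant $U$, and $p=q(1-\alpha)^2/8$ gives the secure rate $q^2(1-\alpha)^4/64$, which is not $o(C_0^2)$.

## VI. Proofs for Propositions 1 and 2

### A. Inner Bound

*Proof:* We use the one-way key agreement theorem of [8]; see also [15, Chapter 17]. Consider $m$ i.i.d. copies of a finite source $(A,B,E)$, and let $U-V-A-(B,E)$. Take any public rate above $I(V;A|B)$ and any positive key rate below $I(V;B|U)-I(V;E|U)$. The holder of $A^m$ can then produce a public message $\Psi$ and a key $\kappa\in\mathcal K$ at these rates, such that $\kappa$ is recovered from $(\Psi,B^m)$ with vanishing error probability and
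$$\log|\mathcal K|-H(\kappa|\Psi,E^m)\to0. \tag{28}$$

In the first $n_1\approx fn$ channel uses, send independent frames distributed as $X^L$. Apply the theorem to the source $((X^L,Z^L),B^L,E^L)$. By (3), this gives a key as long as $M_2$, up to an arbitrarily small rate loss.

In the remaining channel uses, send $(M_1,\Psi,M_2\oplus\kappa)$ with a channel code of average cost at most $D-fc_{\max}$. Here $\oplus$ is addition modulo $|\mathcal K|$. The required rate is
$$R_1+R_2+\tfrac fLI(V;X^L,Z^L|B^L)\overset{(a)}{\le}R_1+\tfrac fLI(V;X^L,Z^L),$$
where $(a)$ follows because (3) implies $R_2\le\frac fLI(V;B^L)$. By (2), reliable decoding is possible after an arbitrarily small rate loss.

The per-letter estimator attaining $c(x)$ gives a distortion of at most $fc_{\max}+(1-f)(D-fc_{\max})\le D$. Finally, the second phase ignores the echo, so
$$I(M_2;E^n)\le I(M_2;E^{n_1},\Psi,M_1,M_2\oplus\kappa)\le\log|\mathcal K|-H(\kappa|\Psi,E^{n_1})\to0.\qquad∎$$

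### B. Outer Bound

*Proof:* Consider a code satisfying Definition 1. By Fano's inequality and the secrecy constraint,
$$n(R_1+R_2)\le I(M;B^n)+n\epsilon,\qquad nR_2\le I(M_2;B^n)-I(M_2;E^n)+n\epsilon, \tag{29}$$
where $\epsilon\to0$ as $\delta\to0$.

Put $\Xi=(M,\Omega)$ and $U_i=(E^{i-1},B_{i+1}^n)$. The pair $(\Xi,Z^{i-1})$ determines $X_i$. By (1),
$$P(b^n,e^n\mid\xi,z^n)=\prod_{i=1}^nW(b_i|x_i)\,P_{E|XZ}(e_i|x_i,z_i). \tag{30}$$
In particular, $(U_i,M_2)-(X_i,Z_i)-(B_i,E_i)$ form a Markov chain.

**Bound on $R_2$:** The telescoping form of Csiszár's sum identity gives
$$
\begin{aligned}
I(M_2;B^n)-I(M_2;E^n)&=\sum_{i=1}^n\big(I(M_2;E^{i-1},B_i^n)-I(M_2;E^i,B_{i+1}^n)\big)\\
&=\sum_{i=1}^n\big(I(M_2;B_i|U_i)-I(M_2;E_i|U_i)\big).
\end{aligned}\tag{31}
$$

**Bound on $R_1+R_2$:** We have
$$
\begin{aligned}
\sum_{i=1}^nI(X_i;B_i)&\overset{(a)}{\ge}I(\Xi,Z^n;B^n)\\
&\ge I(M;B^n)+\sum_{i=1}^nI(Z_i;B^n|\Xi,Z^{i-1})\\
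&\overset{(b)}{=}I(M;B^n)+\sum_{i=1}^nI(Z_i;B^n,E^{i-1}|\Xi,Z^{i-1})\\
&\overset{(c)}{=}I(M;B^n)+\sum_{i=1}^nI(Z_i;\Xi,Z^{i-1},B^n,E^{i-1}|X_i)\\
&\ge I(M;B^n)+\sum_{i=1}^nI(U_i,M_2;Z_i|X_i).
\end{aligned}\tag{32}
$$
Here $(a)$ follows by (30). Step $(b)$ follows because $E^{i-1}$ is independent of $(Z_i,B^n)$ given $(\Xi,Z^{i-1})$, again by (30). Step $(c)$ follows because $X_i$ is a function of $(\Xi,Z^{i-1})$ and $(\Xi,Z^{i-1})-X_i-Z_i$ form a Markov chain.

**Distortion Bound:** By (30), $S_{2,i}-(X_i,Z_i)-(X^n,Z^n)$ form a Markov chain. Hence $\mathbb E\,d(S_{2,i},\widehat S_{2,i})\ge\mathbb Ec(X_i)$.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of all other variables. Set $U=(U_J,J)$, $V=M_2$, and $(X,Z,B,E)=(X_J,Z_J,B_J,E_J)$. The required Markov chain holds, $I(J;Z|X)=0$, and $I(X;B|J)\le I(X;B)$. Combining (29), (31), and (32) and letting $\delta\to0$ proves the proposition. ∎
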